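# SHARP GUARANTEES FOR PANDORA'S PROBLEM WITH A KNOWN OR UNKNOWN LIMIT ON OPENINGS

Claude

*Autonomous unpublished manuscript*

We study Weitzman's search problem with independent nonnegative rewards, costs and discounting, when search is cut off after a number of openings known only to lie between $m$ and $M$. A policy is compared with the optimal adaptive policy that knows the limit. Among rules that rank boxes by a nonrandom score computed from each box alone, Pandora's Rule with one extra discount factor has exactly the best worst-case ratio, which is $M/(2M-1)$ when $m=M$. Among all policies, randomized ones included, the best worst-case ratio is $(1+o(1))\ln\ln Q/\ln Q$ as $Q=M/m\to\infty$. For finitely supported rewards, a policy within a constant factor of the best ratio for the given boxes can be computed in polynomial time.

## INTRODUCTION

In the problem of Weitzman [1], a searcher faces $N$ boxes with independent rewards $X_i\ge 0$ of finite mean. Box $i$ is described by

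1. the distribution function $F_i$ of its reward,
2. a cost $c_i\ge0$, paid on opening it, and
3. a discount factor $\beta_i\in(0,1]$ for the time its opening takes.

She opens boxes one at a time and, on stopping, collects the largest reward found. Weitzman showed that she should follow Pandora's Rule, which ranks the boxes by their reservation prices. He also showed that this can fail if the number of openings is limited.

Ikuta [2] found a sufficient condition under which the rule survives a limit: the functions $\beta_iF_i$ should increase as the reservation prices decrease. His conclusion has two notable features. Each box is still evaluated by itself, and a single policy is optimal for every limit at once. We determine how much of each feature remains when no ordering is assumed.

Suppose that the limit $n$ is known only to satisfy $m\le n\le M$. If the searcher has not stopped after $n$ openings, she is cut off and takes her best reward. Let $V_n(\pi)$ be the expected discounted net value of a policy $\pi$ cut off in this way, and let $v_n=\sup_\pi V_n(\pi)$. The *guarantee* of $\pi$, and the best guarantee for the given boxes, are

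$$(1)\qquad \rho(\pi)=\min_{m\le n\le M}V_n(\pi)/v_n,\qquad \rho^*=\sup_\pi\rho(\pi).$$

Policies may be randomized unless we say otherwise. There are three main results.

* **The best reservation price (Theorem 1).** For $M\ge2$, let $\lambda>1$ solve $\lambda(\lambda-1)=m(M-1)$. Pandora's Rule, computed as if every $\beta_i$ and $c_i$ were multiplied by $1-1/\lambda$, guarantees $m/(m+\lambda-1)$. No nonrandom score of individual boxes does better in the worst case. If $m=1$, no deterministic policy of any kind does better.
* **The price of not knowing the limit (Theorem 2).** The worst-case value of $\rho^*$ is asymptotic to $\ln\ln Q/\ln Q$, where $Q=M/m$. In particular, if nothing is known about the limit, the best worst-case guarantee is $(1+o(1))\ln\ln N/\ln N$. Without randomization it is exactly $2/(1+\sqrt{4N-3})$.
* **The best policy for given boxes (Theorem 3).** For finite supports and rational data, a guarantee of $\rho^*/130$ can be obtained in polynomial time. The proof also gives a constant-factor approximation when the limit is independent of the rewards and has a known distribution.

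For a known limit and no discounting, algorithms that examine all boxes jointly have been studied extensively. Singla [4] obtained constant factors with costs, approximation schemes exist without costs [5, 6], and known individual deadlines are treated in [7]. Theorem 1 concerns the narrower class of rules that share the form of Pandora's Rule.

The closest work on that class is by Kleinberg and Raghu [8], who select $M$ costless boxes by individual "test scores" and keep the $d$ best rewards. They proved that some scores achieve a constant fraction of the optimum, and that in general none can exceed $8/9$; see also [9, 10]. Proposition 2 closes this gap: the exact answer is $M/(2M-d)$.

For an unknown limit, the myopic rule guarantees $1-1/e$ if there are neither costs nor discounting [11]. Theorem 2 shows that no constant is possible in Weitzman's model. Unknown horizons are known to be harmful when offers arrive in an order the searcher does not control and cannot be recalled [12, 13]. In particular, [13] has an impossibility bound of the same order as ours for a secretary problem. A similar contrast between square-root and logarithmic losses occurs in one-way trading [14]. We know of no earlier determination of the loss for Pandora's problem.

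The next two sections set up the functional equation and an accounting lemma for Pandora's Rule. The three sections after them prove the three theorems, and the last section treats the problem of keeping several rewards.

## FUNCTIONAL EQUATION

As in [2], put $G_i=\beta_iF_i$ and

$$(2)\qquad K_i(y)=\beta_iE\max\{X_i,y\}-y-c_i,\qquad y\ge0.$$

The function $K_i$ is convex and nonincreasing, with right derivative $G_i(y)-1$. With closed boxes $S$, best reward $y$ and $n$ openings left, the optimal value satisfies $v_0(S,y)=y$ and

$$(3)\qquad v_n(S,y)=\max\Big\{y,\ \max_{i\in S}\Big[-c_i+\int v_{n-1}(S\setminus\{i\},\max\{y,x\})\,dG_i(x)\Big]\Big\}.$$

We start from $y=0$, so that $v_n=v_n(\{1,\dots,N\},0)$. An initial reward $y>0$ can be removed by replacing $X_i$ with $(X_i-y)^+$ and $c_i$ with $c_i+(1-\beta_i)y$. This lowers every value by $y$ and replaces $K_i(\cdot)$ with $K_i(y+\cdot)$. Our guarantees therefore also apply to the gain over any nonnegative initial reward.

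It is convenient to regard $G_i$ as the distribution function of an *outcome* $Z_i\in[0,\infty]$. With probability $\beta_i$, independently of everything else, $Z_i=X_i$. Otherwise $Z_i=\infty$, which denotes a *breakdown*: search ends and no reward is collected. Every policy has the same expected value in this undiscounted model as in the original one.

Let $i_t$ be the $t$-th box opened and $y_{t-1}$ the best reward before it. That opening changes the reward in hand, net of cost, by $K_{i_t}(y_{t-1})$ in conditional expectation. Hence

$$(4)\qquad V_n(\pi)=E\sum_{t\le n}K_{i_t}(y_{t-1}),$$

where the sum runs over the openings that take place. If $v_1=0$, then (4) shows that every $v_n$ is zero. We exclude this case when forming the ratios (1).

## PANDORA'S RULE

Given prices $w_i\ge0$, number the boxes so that $w_1\ge\dots\ge w_N$. *Pandora's Rule with prices $w$* is the following policy.

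**Selection Rule:** *Take the boxes in the order $1,2,\dots,N$.*

**Stopping Rule:** *Stop as soon as the best reward in hand is at least the price of the next box.*

Weitzman's rule uses the reservation prices $h_i=\inf\{y\ge0:K_i(y)\le0\}$. Ikuta's condition is

$$(5)\qquad h_1\ge\dots\ge h_N\quad\text{and}\quad G_1(y)\le\dots\le G_N(y)\ \text{ for all }y.$$

His proof compares the derivatives in $y$ of competing values. We too shall compare policies one level $y$ at a time. For this we adapt the capped rewards of Kleinberg, Waggoner and Weyl [3] to arbitrary prices and to discounting. A maximum over the empty set is zero throughout.

**LEMMA 1.** Let $w_i\in[0,\infty)$ and $\kappa_i=\min\{Z_i,w_i\}$. If $O$ is the set opened by a policy $\pi$ under limit $n$, then

$$(6)\qquad V_n(\pi)\le E\Big[\max_{i\in O}\kappa_i+\sum_{i\in O}K_i(w_i)\Big].$$

For Pandora's Rule with prices $w$, equality holds and $\max_{i\in O}\kappa_i=\max_{i\le n}\kappa_i$.

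Proof: Put $e_i=(Z_i-w_i)^+$ if $Z_i<\infty$, and $e_i=-w_i$ otherwise. Then $Ee_i=K_i(w_i)+c_i$. The reward $R$ finally collected satisfies

$$(7)\qquad R\le\max_{i\in O}\kappa_i+\sum_{i\in O}e_i.$$

Indeed, if $O$ is nonempty, then $R=\kappa_j+e_j$, where $j$ is the box accepted or the box that broke down. Every other opened box has $e_i\ge0$. The event $i\in O$ is independent of $Z_i$, so taking expectations in (7) and subtracting costs gives (6).

Under Pandora's Rule, let $j$ be the last box opened. Every earlier box has $Z_i<w_j\le w_i$, and hence $e_i=0$. If $Z_j\ge w_j$, then $\kappa_j=w_j$ is the largest capped outcome and $R=\kappa_j+e_j$. If $Z_j<w_j$, then $e_j=0$ and $R=\max_O\kappa_i$. So (7) is an equality.

Finally, suppose search ends before a box $i\le n$ with $w_i>0$. Then some opened box has outcome at least $w_i$, and therefore capped outcome at least $w_i\ge\kappa_i$. This proves the last assertion. □

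Our examples use boxes of one simple kind. Fix a common prize $H$. For $0\le h\le H$, a *$(p,h)$-box* is undiscounted, contains $H$ with probability $p$ and $0$ otherwise, and costs $p(H-h)$. It has $K(0)=ph$, $K(H)\le0$ and reservation price $h$.

For instance, take $n$ copies of the $(\varepsilon,2)$-box and one $(1,1)$-box. Under limit $n$, Weitzman's rule earns at most $2n\varepsilon$, whereas $v_n\ge1$. Thus the ordinary reservation price has no positive worst-case guarantee.

## THE BEST RESERVATION PRICE

For $\lambda>1$, put $\sigma=1/(\lambda-1)$. If $K_i(0)>0$, let $w_i$ be the unique solution of

$$(8)\qquad K_i(w_i)=\sigma w_i,$$

and otherwise let $w_i=0$. Equation (8) can be written as

$$(9)\qquad w_i=(1-1/\lambda)\big(\beta_iE\max\{X_i,w_i\}-c_i\big).$$

So $w_i$ is the ordinary reservation price under an extra discount factor $1-1/\lambda$. Denote Pandora's Rule with these prices by $\pi_\lambda$. The idea of replacing a horizon with a discount factor was used for bandit problems in [15].

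A *priority rule* assigns each box a score that is a nonrandom function of $(F_i,c_i,\beta_i)$, $m$ and $M$. It opens boxes in nonincreasing order of score, with ties broken by label, and may stop in any way.

**THEOREM 1.**

(a) For all boxes, all $\lambda>1$ and all $n\ge1$,

$$(10)\qquad V_n(\pi_\lambda)\ge\frac{\min\{n,\lambda\}}{n+\lambda-1}\,v_n.$$

(b) Let $1\le m\le M$ and $M\ge2$, and let $\lambda>1$ solve $\lambda(\lambda-1)=m(M-1)$. Then

$$(11)\qquad \rho(\pi_\lambda)\ge\rho_{m,M}:=\frac{m}{m+\lambda-1}=\frac{\lambda}{M+\lambda-1}.$$

(c) For every priority rule, the infimum of its guarantee over collections of $2M$ costless undiscounted boxes is at most $\rho_{m,M}$.

(d) If $m=1$, then for every $\delta>0$ there are $M$ undiscounted boxes on which every deterministic policy has guarantee at most $\rho_{1,M}+\delta$.

In particular, $\rho_{M,M}=M/(2M-1)$ and $\rho_{1,M}=2/(1+\sqrt{4M-3})$.

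Proof: For a set $O$ of boxes and a level $y\ge0$, put

$$(12)\qquad J(O,y)=I\big(\max_{i\in O}\kappa_i>y\big)+\sigma\,\#\{i\in O:w_i>y\},$$

where $I$ denotes an indicator. We have $K_i(w_i)\le\sigma w_i$, with equality for every box that $\pi_\lambda$ can open. By Lemma 1, every policy satisfies

$$(13)\qquad V_n(\pi)\le E\int_0^\infty J(O,y)\,dy,$$

and $\pi_\lambda$ attains equality.

Fix all outcomes and the level $y$. Let $O_\lambda$ be the set opened by $\pi_\lambda$, and let $O$ be any set of at most $n$ boxes. Clearly

$$(14)\qquad J(O,y)\le1+\sigma n=\sigma(n+\lambda-1).$$

Let $k$ be the number of boxes with $w_i>y$, and let $\ell=\min\{k,n\}$.

If some $i\le\ell$ has $\kappa_i>y$, then by Lemma 1 some box of $O_\lambda$ does too. Its price exceeds $y$, so $J(O_\lambda,y)\ge1+\sigma=\sigma\lambda$.

Otherwise $Z_i\le y<w_i$ for every $i\le\ell$, and $\pi_\lambda$ opens all these boxes. If $k\ge n$, this gives $J(O_\lambda,y)\ge\sigma n$. If $k<n$, then no box at all has $\kappa_i>y$, so $J(O,y)\le\sigma k=J(O_\lambda,y)$.

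In every case $J(O_\lambda,y)\ge J(O,y)\min\{n,\lambda\}/(n+\lambda-1)$. Together with (13), this proves (a).

The ratio $n/(n+\lambda-1)$ increases in $n$, and $\lambda/(n+\lambda-1)$ decreases. The two fractions in (11) agree exactly when $\lambda(\lambda-1)=m(M-1)$. This proves (b).

For (c), take $M$ sure boxes containing $\lambda$, and $M$ risky boxes containing $1/\varepsilon$ with probability $\varepsilon$ and $0$ otherwise. Trying $n-1$ risky boxes and then, if they all fail, a sure box shows that

$$(15)\qquad v_n\ge n+\lambda-1-o(1)\qquad(\varepsilon\to0,\ n\le M).$$

Give the sure boxes the first $M$ labels. A priority rule then places all boxes of one kind first. If these are the sure boxes, then $V_M\le\lambda$. If they are the risky boxes, then $V_m\le m$. In either case (15) bounds the guarantee by $\rho_{m,M}+o(1)$.

For (d), let $H=1/\varepsilon$, and take one $(1,\lambda)$-box and $M-1$ copies of the $(\varepsilon,H)$-box. Again (15) holds. A policy that begins with the $(1,\lambda)$-box has $V_M\le\lambda$ by (4). Any other deterministic policy has $V_1\le1$. Now apply (11). □

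## THE PRICE OF AN UNKNOWN LIMIT

The last example shows the difficulty of an unknown limit. A box that is best for a short search may remove all benefit from a longer one. A randomized policy can respond by rationing the probability of ending the search among the different lengths.

**THEOREM 2.** Let $N\ge M$ and $Q=M/m$. As $Q\to\infty$, uniformly in $m$ and $N$, the infimum of $\rho^*$ over all collections of $N$ boxes is

$$(16)\qquad (1+o(1))\,\frac{\ln\ln Q}{\ln Q}.$$

The same holds if the infimum is restricted to undiscounted boxes with rewards in $\{0,H\}$.

We first describe a fractional plan for a known limit. Suppose box $i$ is opened and its reward is accepted if it exceeds $z$. The probability that search ends there, and the expected net receipt, are

$$(17)\qquad p_i^+(z)=P(Z_i>z),\qquad g_i^+(z)=\beta_iE[X_i\,I(X_i>z)]-c_i.$$

Define $p_i^-$ and $g_i^-$ in the same way with $\ge$ in place of $>$. For either sign $s$, the function $g_i^s$ is nonincreasing, and

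$$(18)\qquad g_i^s(z)=K_i(z)+z\,p_i^s(z).$$

The right and left derivatives of $K_i$ are $-p_i^+$ and $-p_i^-$.

**LEMMA 2.** For each positive integer $b$ there are a threshold $z=z(b)\ge0$, sets $S^+,S^-$ of at most $b$ boxes each, and weights $\theta^+,\theta^-\ge0$ with sum $1$, such that $g_i^s(z)\ge0$ for $i\in S^s$ and

$$(19)\qquad \sum_s\theta^s\sum_{i\in S^s}p_i^s(z)\le1,\qquad \sum_s\theta^s\sum_{i\in S^s}g_i^s(z)\ge v_b.$$

Moreover, $z(b)$ is nondecreasing in $b$.

Proof: Put $\Phi_b(z)=\max_{|S|\le b}\sum_{i\in S}K_i(z)\ge0$. Lemma 1, with all prices equal to $z$, gives $v_b\le z+\Phi_b(z)$. Let $z(b)$ be the smallest minimizer of this convex bound on $[0,\infty)$.

The difference $\Phi_{b+1}(z)-\Phi_b(z)$ is the $(b+1)$-st largest of the numbers $K_i(z)^+$, or zero if $b\ge N$. It is therefore nonincreasing in $z$. Consequently no $z<z(b)$ minimizes $z+\Phi_{b+1}(z)$, which proves the monotonicity.

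Now let $z=z(b)$. Each one-sided derivative of $\Phi_b$ at $z$ is attained by a set that maximizes at $z$. The right derivative of $z+\Phi_b(z)$ is nonnegative, so some maximizing set $S^+$ has $\sum_{S^+}p_i^+(z)\le1$.

If $z>0$, the left derivative is nonpositive, so some maximizing set $S^-$ has $\sum_{S^-}p_i^-(z)\ge1$. Choose the weights so that the first sum in (19) equals $1$. If $z=0$, take $S^-=S^+$ and $\theta^+=1$.

In both cases (18) shows that the second sum in (19) equals $\Phi_b(z)+z\ge v_b$. Members of a maximizing set have $K_i(z)\ge0$, and hence $g_i^s(z)\ge0$. □

Proof of Theorem 2: We construct a policy first, and then a collection of boxes on which it cannot be substantially improved.

*The policy.* Let $B\ge2$ be an integer, and put

$$(20)\qquad k=\lceil\log_BQ\rceil,\qquad \eta=\sqrt{\frac{2B}{k+2}},\qquad \gamma=\frac{1-\eta}{k+2}.$$

We shall choose $B$ so that $\eta<1$. For each *stage* $j=1,\dots,k$, apply Lemma 2 with $b_j=mB^j$ to obtain $z_j$, $S_j^s$ and $\theta_j^s$.

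A *trial* is a triple $e=(j,s,i)$ consisting of a stage, a sign and a box. Write $p_e=p_i^s(z_j)$, $g_e=g_i^s(z_j)$ and $\theta_e=\theta_j^sI(i\in S_j^s)$. A box may occur in many stages, so we reduce the weights to

$$(21)\qquad x_{(j,s,i)}=\max_{l\le j}\theta_{(l,s,i)}-\max_{l<j}\theta_{(l,s,i)}\le\theta_{(j,s,i)}.$$

Discard the trials with $x_e=0$. The remaining trials have $g_e\ge0$ and the following properties.

i. The sum of $x_e$ over the trials of any one box is at most $2$.

ii. Within stage $j$, we have $\sum x_e\le b_j$ and $\sum x_ep_e\le1$.

iii. Over stages $1,\dots,j$ together, we have $\sum x_eg_e\ge v_{b_j}$.

The first two follow directly from (19) and (21). For the third, note that $g_{(l,s,i)}$ is nonincreasing in $l$, because $z_l$ is nondecreasing. Hence

$$\sum_{l\le j}x_{(l,s,i)}\,g_{(l,s,i)}\ge\theta_{(j,s,i)}\,g_{(j,s,i)}.$$

Summing over $s$ and $i$ and using (19) gives iii.

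The policy goes through the trials in a fixed order, stage by stage. We describe its run in the absence of a limit. A trial $e$ is *available* if search has not ended and its box is still closed. Let $\alpha_e$ be the probability of this event. An available trial is *used* with probability $\gamma x_e/\alpha_e$, decided by an independent coin. This way of equalizing unconditional probabilities is borrowed from Alaei [16].

Using trial $(j,s,i)$ means opening box $i$. Search then ends if $Z_i>z_j$ (for $s=+$) or if $Z_i\ge z_j$ (for $s=-$).

We check by induction that the coins are well defined. Each earlier trial $e'$ is used with probability $\gamma x_{e'}$, and ends the search with probability $\gamma x_{e'}p_{e'}$. Properties i and ii therefore give

$$(22)\qquad \alpha_e\ge1-\gamma k-\gamma(2-x_e)=\eta+\gamma x_e.$$

Fix $n\in[m,M]$, and let $j$ be the first stage with $b_j\ge n$. Then $b_j\le Bn$. The expected number of trials used in stages $1,\dots,j$ is at most

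$$\gamma(b_1+\dots+b_j)\le2\gamma Bn\le\eta^2n.$$

Let $e$ be a trial in these stages. By Markov's inequality, the probability that $n$ or more trials are used before it is at most $\eta^2$. Its coin is independent of the past, so by (22) it is used within the first $n$ openings with probability at least

$$(23)\qquad \frac{\gamma x_e}{\alpha_e}(\alpha_e-\eta^2)\ge(1-\eta)\gamma x_e.$$

Count only rewards that pass the threshold of their own trial; this can only understate the value. A used trial opens a fresh box, so it contributes $g_e\ge0$ in conditional expectation. From (23) and property iii,

$$(24)\qquad V_n(\pi)\ge(1-\eta)\gamma\,v_{b_j}\ge\frac{(1-\eta)^2}{k+2}\,v_n.$$

Take $B=\lfloor\ln Q/(\ln\ln Q)^2\rfloor$. Then $k\sim\ln Q/\ln\ln Q$ and $\eta\to0$, so (24) gives the lower bound in (16).

*The boxes.* Now choose new parameters: a real $a>1$ and integers $B>a$ and $k\ge1$, with $2B^k\le Q$. Put $H=a^k$. For $j=1,\dots,k$, let $n_j=mB^j$, and take $n_j$ copies of the $(a/n_j,\,a^j)$-box, called *type $j$*. These are at most $2n_k\le M$ boxes. Add empty costless boxes to reach $N$.

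Searching type $j$ alone gives

$$(25)\qquad v_{n_j}\ge(1-e^{-a})\,a^j.$$

Consider any policy, and let $q_l$ be the probability that, without a limit, it finds its first prize in a box of type $l$. Then $\sum_lq_l\le1$.

In (4), openings after the first prize contribute at most zero. The other openings of type $l$ contribute at most $q_la^l$ in total. Also, a single opening of type $l>j$ contributes at most $a^{l+1}/n_l\le a^{j+2}/(Bn_j)$. It follows that

$$(26)\qquad a^{-j}\,V_{n_j}(\pi)\le\sum_{l\le j}q_la^{l-j}+\frac{a^2}{B}.$$

Averaging (26) over $j$ and using (25), we obtain

$$(27)\qquad (1-e^{-a})\,\rho^*\le\frac{a}{(a-1)k}+\frac{a^2}{B}.$$

Take $a=\ln\ln Q$, $B=\lceil a^2\ln Q\rceil$ and $k=\lfloor\log_B(Q/2)\rfloor$. Then $k\sim\ln Q/\ln\ln Q$ and $a^2/B\le1/\ln Q=o(1/k)$. This gives the upper bound in (16). □

The same example shows how Ikuta's result deteriorates as his condition is relaxed. Call a set of boxes a *chain* if it can be numbered so that (5) holds.

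**PROPOSITION 1.** Suppose the reservation prices are finite and the boxes can be divided into $k$ chains. Choosing a chain uniformly at random and applying Weitzman's rule to it earns at least $v_n/k$ for every $n$. For each $k$, no larger constant can be guaranteed for all such collections and all limits at once.

Proof: Apply Lemma 1 with $w_i=h_i$. For $y\ge0$, the probability $P(\kappa_i\le y)$ equals $G_i(y)$ if $y<h_i$, and $1$ otherwise. By (5), it is nondecreasing along a chain.

Fix a chain $C$, a level $y$ and a policy with at most $n$ openings. The probability that every opened box of $C$ has $\kappa_i\le y$ is at least the product of the $\min\{n,|C|\}$ smallest of these probabilities. This follows by induction on $n$, conditioning on the first box opened in $C$.

Integrating over $y$ shows that $E\max_{O\cap C}\kappa_i$ is at most the expected maximum of $\kappa_i$ over the first $\min\{n,|C|\}$ boxes of $C$. By Lemma 1, the latter is the value of Weitzman's rule on $C$ under limit $n$. Since $K_i(h_i)\le0$, inequality (6) bounds $v_n$ by the sum of these $k$ values.

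For sharpness, each type in the preceding example is a chain, and no empty boxes need be added. Fix $k$, put $B=a^3$, and let the integer $a$ tend to infinity in (27). □

## APPROXIMATING THE BEST POLICY FOR GIVEN BOXES

For particular boxes, $\rho^*$ may be much larger than (16); under (5) it equals $1$. We now show that a constant fraction of $\rho^*$ can be obtained efficiently, whatever its size. The constants have not been optimized.

**THEOREM 3.** Suppose the rewards have explicitly given finite supports and all data are rational. The following randomized policies can be computed in polynomial time.

(a) Given rational weights $\mu_1,\dots,\mu_N\ge0$, a policy $\hat\pi$ with

$$\sum_n\mu_nV_n(\hat\pi)\ge\frac1{64}\sup_\pi\sum_n\mu_nV_n(\pi).$$

(b) Given $1\le m\le M\le N$, a policy with guarantee at least $\rho^*/130$.

We need a standard comparison for tangent sequences [17], whose short proof we include.

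**LEMMA 3.** Let $\xi_i\ge0$ be a function of $Z_i$, and put $f(S)=E\max_{i\in S}\xi_i$ for each fixed set $S$. The set $O$ opened by any policy satisfies

$$(28)\qquad \tfrac12E\max_{i\in O}\xi_i\le Ef(O)\le2E\max_{i\in O}\xi_i.$$

Proof: Let each opening also reveal an independent copy $\xi_i'$, which the policy ignores. Then $Ef(O)=E\max_O\xi'_i$. For $x\ge0$,

$$I(\max_O\xi'_i>x)\le I(\max_O\xi_i>x)+\sum_tI(\xi'_{i_t}>x)\,I(\xi_{i_l}\le x\text{ for all }l<t).$$

Given the past and $i_t$, the variables $\xi_{i_t}$ and $\xi'_{i_t}$ have the same distribution. So the last sum has expectation $P(\max_O\xi_i>x)$. Integrating over $x$ gives the right inequality. Exchanging $\xi$ and $\xi'$ gives the left one. □

Proof of Theorem 3: Put $s_t=\sum_{n\ge t}\mu_n$. By (4),

$$(29)\qquad \sum_n\mu_nV_n(\pi)=E\sum_ts_tK_{i_t}(y_{t-1}).$$

Round each positive $s_t$ down to a power of $2$. The times with equal rounded value form consecutive *phases* $j=1,\dots,J$, of lengths $n_j$ and rounded values $a_j$. Thus $a_j\le s_t<2a_j$ within phase $j$, and $a_{j+1}\le a_j/2$.

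*An auxiliary problem.* Let $Y$ consist of $0$ and all possible rewards. In each phase the searcher receives fresh independent copies of all boxes and may open at most $n_j$ of them. Opening box $i$ in state $y$ earns $a_jK_i(y)$ and changes the state to $\max\{y,Z_i\}$. State $\infty$ ends the process. At the start of a phase, she may also raise the state to any larger element of $Y$.

We construct a policy for this problem backwards, together with its values $W_j(y)$. These will be nonnegative and nonincreasing in $y$. Put $W_{J+1}=0$ and $W_j(\infty)=0$. Given $W_{j+1}$ and $y\in Y$, define

$$(30)\qquad D_i=\big(W_{j+1}(y)-W_{j+1}(\max\{y,Z_i\})\big)/a_j\ge0.$$

Consider a procedure for phase $j$ that starts at $y$ and opens the set $O$. Let $\Gamma$ be the expected sum of its terms $K_{i_t}(y_{t-1})$, and let $\Gamma^+$ be the expected sum of their positive parts. Put $\Delta=E\max_OD_i$. The *worth* of the procedure, including the later phases, is

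$$(31)\qquad W_{j+1}(y)+a_j(\Gamma-\Delta).$$

We consider the following *candidates* at $y$. One opens nothing. In addition, there is one for each $\tau$ that is zero or a possible value of some $D_i$. It follows $\pi_\lambda$ with $\lambda=n_j+1$, initial reward $y$ and limit $n_j$, computed as if each cost were increased by

$$(32)\qquad \ell_i(\tau)=E(D_i-\tau)^+.$$

Let $W_j(y)$ be the largest worth of a candidate at any state $z\in Y$ with $z\ge y$. This function is nonnegative and nonincreasing. By (8), a candidate opens box $i$ only in states where $K_i>0$.

*Comparison within a phase.* Let $A\ge0$ be the largest value of $\Gamma-\Delta$ among the candidates at $y$. Put

$$\xi_i=(\min\{Z_i,h_i\}-y)^+,\qquad f(S)=E\max_S\xi_i,\qquad g(S)=E\max_SD_i.$$

Fix $S$ with $|S|\le n_j$. By Lemma 1, Weitzman's rule on $S$ gains $f(S)$ over $y$. With the increased costs, the optimal gain is therefore at least $f(S)-\sum_S\ell_i(\tau)$. By (10), the candidate for $\tau$ gains at least half of this, so

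$$\Gamma-E\sum_{O}\ell_i(\tau)\ge\tfrac12f(S)-\sum_S\ell_i(\tau).$$

It also has $\Delta\le\tau+E\sum_O\ell_i(\tau)$. Hence

$$(33)\qquad A\ge\tfrac12f(S)-\Big(\tau+\sum_S\ell_i(\tau)\Big).$$

The expression in parentheses is convex and piecewise linear in $\tau$, so one of our values of $\tau$ minimizes it over $[0,\infty)$. Its minimum is

$$\int_0^\infty\min\Big\{1,\sum_SP(D_i>x)\Big\}\,dx\le2g(S),$$

where we used $1-\prod(1-p_i)\ge\frac12\min\{1,\sum p_i\}$. Thus $A\ge f(S)/2-2g(S)$.

Now let $\pi$ be any procedure for the phase that starts at $y$. Average the last inequality over its opened set, and apply Lemma 3 to both $\xi$ and $D$. This gives

$$(34)\qquad A\ge\tfrac14E\max_O\xi_i-4\Delta(\pi).$$

Integrating the derivative of $K_i$ shows that $K_i(z)^+=E(\min\{Z_i,h_i\}-z)^+$. The state is always at least $y$ and at least every earlier outcome. Hence the terms $(\min\{Z_{i_t},h_{i_t}\}-y_{t-1})^+$ sum to at most $\max_O\xi_i$, and so $\Gamma^+(\pi)\le E\max_O\xi_i$. Since $A\ge0$, (34) yields

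$$(35)\qquad A\ge A/4\ge\Gamma^+(\pi)/16-\Delta(\pi).$$

By (31), this says that $W_j(y)\ge a_j\Gamma^+(\pi)/16+EW_{j+1}(y')$, where $y'$ is the state that $\pi$ reaches.

Apply this inequality phase by phase to any policy for the original problem, conditioning on its history at the start of each phase. Together with (29) and $s_t<2a_j$, it gives

$$(36)\qquad W_1(0)\ge\frac1{32}\sup_\pi\sum_n\mu_nV_n(\pi).$$

*Return to the original problem.* The policy $\hat\pi$ simulates the auxiliary policy. At the first request for box $i$, it opens the real box. At later requests it draws an independent outcome privately. It stops when the simulation ends.

Give the $l$-th request of phase $j$ the *nominal time* $n_1+\dots+n_{j-1}+l$. Let $U_n$ be the expected sum of $K_i$, evaluated at the simulated state, over first requests of nominal time at most $n$.

The real best reward never exceeds the simulated state, and a real opening occurs no later than its nominal time. All the terms are nonnegative, so (4) gives $V_n(\hat\pi)\ge U_n$.

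Each box is requested at most once per phase. From one phase to the next the weight $a_j$ falls by at least half, and the simulated state never decreases. Hence the total auxiliary earnings from a box are at most twice the earnings from its first request. It follows that

$$(37)\qquad \sum_n\mu_nV_n(\hat\pi)\ge\sum_n\mu_nU_n\ge W_1(0)/2.$$

With (36), this proves the inequality in (a).

There are at most $N$ phases and $O(|Y|^2)$ candidates per phase. Their prices solve piecewise linear equations, and their worths are found by a recursion on position and state. The numbers $U_n$ can also be computed exactly. For each box, track the phase, the candidate in use, the position, the state, and whether that box has been requested. Each box's probabilities enter any product at most $N$ times, so all numbers have polynomial length. This completes (a).

*Proof of (b).* Compute $u_n=V_n(\pi_{n+1})$. By (10), $v_n/2\le u_n\le v_n$. For any probability vector $\nu$ on $\{m,\dots,M\}$, apply (a) with $\mu_n=\nu_n/u_n$ on this range and $\mu_n=0$ elsewhere. By (36) and (37), we obtain a policy with

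$$(38)\qquad \sum_n\nu_nU_n/u_n\ge\rho^*/64,\qquad 0\le U_n/u_n\le2.$$

We use the multiplicative weights theorem [18] in the following form. One can choose probability vectors $\nu^1,\dots,\nu^T$ successively, in polynomial time, so that for any responses $r^l$ with coordinates in $[0,2]$,

$$\min_n\frac1T\sum_lr^l_n\ge\frac1T\sum_l\nu^l\cdot r^l-O\Big(\sqrt{\ln(M+1)/T}\Big).$$

Respond to each $\nu^l$ with the vector $(U_n/u_n)$ from (38). Theorem 1 gives $\rho^*\ge1/M$, the case $M=1$ being trivial. So $T=O(M^2\ln(M+1))$ rounds make the left side at least $\rho^*/65$.

Choose one of the $T$ policies uniformly at random. For every $n\in[m,M]$, its value is at least $u_n\rho^*/65\ge v_n\rho^*/130$. □

## PROBLEM OF KEEPING $d$ OF THE $M$ REWARDS

Finally, suppose there is no discounting, the limit $M$ is known, and the searcher collects the sum of the $d$ largest rewards found, where $1\le d<M$. Scores may now depend on $d$ as well.

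Define prices as in (8), with $\sigma=d/(M-d)$. Take the boxes in nonincreasing order of price, and stop before box $i$ if $w_i=0$ or if $d$ rewards in hand are at least $w_i$.

**PROPOSITION 2.** In this problem the rule just described earns at least $M/(2M-d)$ times the optimal adaptive value. No priority rule guarantees more, even for costless boxes and against the best fixed set of $M$ boxes.

Proof: For $y\ge0$, put

$$(39)\qquad J(O,y)=\min\{d,\#\{i\in O:\kappa_i>y\}\}+\sigma\,\#\{i\in O:w_i>y\}.$$

The reward collected is at most the sum of the $d$ largest $\kappa_i$ in $O$, plus $\sum_O(X_i-w_i)^+$. As in Lemma 1, it follows that (13) holds with this $J$.

For our rule, rank the opened boxes by $\kappa_i$, favoring earlier boxes in ties. An opened box with $X_i>w_i$ is among the first $d$ in this ranking. Indeed, fewer than $d$ earlier boxes reach $w_i$, and no later capped reward exceeds $w_i$. Hence the rule attains equality in (13).

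Fix the outcomes and $y$. Every set of at most $M$ boxes has $J\le d+\sigma M=\sigma(2M-d)$. Let $k=\#\{i:w_i>y\}$ and $\ell=\min\{k,M\}$.

If the rule opens $d$ boxes with $\kappa_i>y$, it has $J\ge d(1+\sigma)=\sigma M$. Otherwise it cannot have stopped before opening the first $\ell$ boxes. If $k\ge M$, it again has $J\ge\sigma M$. If $k<M$, it has opened every box that can contribute to (39), so its $J$ is the largest possible. This proves the guarantee.

For sharpness, take $M$ costless sure boxes containing $M/d$, followed by the $M$ risky boxes used for Theorem 1(c). A priority rule opens boxes of one kind only, and earns at most $M$. The fixed set of $d$ sure and $M-d$ risky boxes earns $2M-d-o(1)$ as $\varepsilon\to0$. □

When costs are zero, opening all $M$ highest-priced boxes earns at least as much as the rule. Thus the solution $w$ of $(M-d)\,E(X-w)^+=d\,w$ is a worst-case optimal test score for the team selection problem of [8].
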